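\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sL}{\mathbb{L}}
\newcommand{\sU}{\mathbb{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\PCA}{\mathrm{PCA}}
\newcommand{\GMM}{\mathrm{GMM}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bin}{Bin}

\title[Exact recovery in the semi-supervised CSBM]{Exact Recovery in the Semi-Supervised Contextual Block Model:\\ A Short Proof of the Threshold and of Spectral Optimality}
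\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wang and Wang found the threshold for exact recovery in the semi-supervised Contextual Stochastic Block Model (CSBM), together with a spectral estimator that attains both the threshold and the optimal error exponent. We give a short proof of this theorem, for the same estimators and in every feature dimension. The impossibility proof uses a monotonicity property of the likelihood and never approximates a likelihood ratio. The achievability proof treats the adjacency matrix and the Gram matrix by one deterministic lemma, followed by a Chernoff bound. From random matrix theory we use only two standard operator norm bounds. The argument also shows that the spectral estimator succeeds at the threshold itself.
\end{abstract}

\maketitle

\section{Introduction}

Methods for node classification, graph neural networks among them, draw on two kinds of evidence: the edges of a graph and the features of its nodes. The \emph{Contextual Stochastic Block Model} (CSBM) of \cite{DSMM} is a standard test of how well the two are combined. It pairs a two-community \emph{Stochastic Block Model} (SBM) with a \emph{Gaussian Mixture Model} (GMM) that has the same labels.

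Wang and Wang \cite{WW} studied the \emph{semi-supervised} problem, in which a fixed fraction of the labels is revealed. Their main theorem says that one constant $I$ governs it. At logarithmic degree, no algorithm recovers all hidden labels if $I<1$, while an explicit spectral estimator does so if $I>1$. Below the threshold, $I$ is the best exponent for the fraction of errors, and a spectral estimator attains it.

Their proof rests on substantial earlier work. From Abbe, Fan and Wang \cite{AFW} it takes approximations of the two likelihood ratios, large deviation lemmas, and an $\ell_p$ perturbation theory for Gram matrices. From \cite{AFWZ} it takes an entrywise expansion of the eigenvectors of the SBM. This suggests two questions.
\begin{enumerate}
\item Can impossibility be proved without computing a likelihood ratio?
\item Can the spectral estimator be analyzed without either perturbation theory?
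\end{enumerate}
We answer both affirmatively.

\subsection{Related work}

\subsubsection*{Exact recovery on the CSBM}
The closest proofs are those of \cite{WW} and of its unsupervised predecessor \cite{AFW}. For the GMM alone, Ndaoud \cite{Nd} found the threshold in every dimension using the hollowed Gram matrix. An iterative algorithm for the CSBM is analyzed in \cite{BTB}. The papers \cite{GJ,ADJP} treat general node attributes that are independent given the labels. Here the unknown direction of the mixture couples all the features, and in high dimension this moves the threshold.

\subsubsection*{Lower bounds}
Swapping two atypical nodes, and looking for them in a small test set to gain independence, are ideas of Abbe, Bandeira and Hall \cite{ABH}, also used in \cite{WW}. Reducing the global error to a local problem follows \cite{ZZ16}. For the SBM at the critical point, see \cite{MNS}.

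\subsubsection*{Leave-one-out analysis}
Expressing an eigenvector entry through a minor is classical in random matrix theory \cite{ESY}. The leave-one-out method for spectral estimators was developed in \cite{ZB,AFWZ}. Our Lemma~\ref{lem:flat} is a pared-down form of the self-bounding argument of \cite{AFWZ}, including its logarithmic gain. Zhang and Zhou \cite{ZZ} shortened the analysis of spectral clustering for mixtures by a sharp comparison of singular subspaces when one sample is deleted, and Lemma~\ref{lem:delete} is in the same spirit. For a likelihood refinement in the plain SBM, Zhou \cite{Zh} obtains the oracle risk up to a constant by controlling the mean and the square sum of the errors in the weights. The same two quantities appear in Lemma~\ref{lem:stable}(a).

\subsection{Main contributions}
We reprove the threshold and optimality results of \cite[Theorems 3.2--3.5]{WW}, keeping their numbering. The separate results there on ridge regression and trained networks are not considered.
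\begin{enumerate}
\item One lemma gives both lower bounds. We find swaps that leave the likelihood of the graph unchanged and do not decrease that of the features, so the two never have to be weighed against each other. Stirling's formula and the normal tail replace large deviation theory.
\item One deterministic lemma handles both eigenvectors. An eigenvector entry equals a leave-one-out linear statistic up to a \emph{multiplicative} error. Such errors cost only a constant factor in probability, because the Chernoff exponent is stationary at the true weights. No entrywise bound on the Gram eigenvector is needed.
\item We obtain the success probability $1-m^{1-I}$ stated in \cite{WW}, with no loss in the exponent, and we cover the critical case $I=1$.
\item We show that the bound on the expected error in \cite[Theorem 3.3]{WW} can fail above the threshold. We prove it up to and including the threshold, and give a corrected bound beyond.
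\end{enumerate}

\section{Preliminaries}

\subsection{Contextual Stochastic Block Model}
The node set $[N]$ is split into a labeled part $\sL$ of size $n$ and an unlabeled part $\sU$ of size $m$. A sign vector is \emph{balanced} if its entries sum to zero.

\begin{definition}[Semi-supervised CSBM]
Draw independently a uniform balanced $y_\sL\in\{\pm1\}^\sL$, a uniform balanced $y_\sU\in\{\pm1\}^\sU$, and a uniform unit vector $\mu\in\R^d$. Put $y=(y_\sL,y_\sU)$. Join each pair $i\ne j$ independently, with probability $\alpha$ if $y_i=y_j$ and $\beta$ otherwise, and let $A$ be the adjacency matrix. The features $x_1,\dots,x_N$ are the rows of
\[
X=\theta y\mu^\top+Z,
\]
where $\theta>0$ and $Z$ is an independent $N\times d$ matrix of i.i.d.\ standard normal entries.
\end{definition}

\subsection{Node classification}
An estimator $\widehat y_\sU$ is a possibly randomized function of $(A,X,y_\sL)$. Its \emph{mismatch ratio} is
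\[
\psi_m=\psi_m(y_\sU,\widehat y_\sU)=\frac1m\min_{s=\pm1}\big|\{i\in\sU:\widehat y_i\ne sy_i\}\big|.
\]
It achieves \emph{exact recovery} if $\P(\psi_m=0)\to1$.

Blocks of a matrix are written $A_\sU$, $A_{\sU\sL}$, and so on. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The \emph{hollowed Gram matrix} $G$ is $XX^\top$ with its diagonal set to zero.

\section{Main results}

\begin{assumption}[Asymptotics]\label{ass}
Let $m\to\infty$ and $q=q_m\to\infty$. There are constants $\tau\in(0,1)$ and $a,b,c>0$, with $a\ne b$, such that
\[
\frac nN=\tau,\qquad \alpha=\frac{aq}m,\qquad \beta=\frac{bq}m,\qquad \frac{\theta^4}{\theta^2+d/N}=cq.
\]
\end{assumption}

This assumption is in force throughout, and $d$ is otherwise unrestricted. Our $c$ is the $c_\tau$ of \cite{WW}. The rate is
\[
I=J+\frac c2,\qquad\text{where}\qquad J=\frac{(\sqrt a-\sqrt b)^2}{2(1-\tau)}.
\]

\subsection{Information-theoretic limits}

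\begin{theorem}[Impossibility]\label{thm:imp}
Let $q=\log m$ and $I<1$. For each $\eta>0$, every estimator satisfies $\P(m\psi_m\ge m^{1-I-\eta})\to1$. In particular, it misclassifies two or more nodes with probability tending to one.
\end{theorem}

\begin{theorem}\label{thm:lower}
If $q=o(m)$, every estimator satisfies
\[
\E\psi_m\ge e^{-(I+o(1))q}\min\{1,me^{-Iq}\}.
\]
In particular, $\liminf q^{-1}\log\E\psi_m\ge-I$ whenever $Iq\le(1+o(1))\log m$.
\end{theorem}

Both are proved in Appendix~\ref{app:lower}. The idea is that a node has equally many neighbors in the two classes with probability about $e^{-Jq}$, and a misleading feature with probability about $e^{-cq/2}$. If two nodes of opposite classes have both properties, their labels can be exchanged without lowering the likelihood.

\begin{remark}
In \cite{WW} the bound $\liminf q^{-1}\log\E\psi_m\ge-I$ is stated with no upper limit on $q$. In that generality it is false, because an estimator can exploit the exact balance of $y_\sU$. Take $d=1$, $q=\log m$, $c=4$ and $J=1/2$, so that $I=5/2$. Split the numbers $(x_i)_{i\in\sU}$ at their median. Then $m\psi_m$ is at most twice the number of pairs in $\sU$ with $y_i=1$, $y_j=-1$ and $\mu(x_i-x_j)\le0$. For each of the $m^2/4$ pairs this has probability at most $e^{-\theta^2}\le m^{-4}$. Hence $\E\psi_m\le m^{-3}$.
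\end{remark}

\subsection{Optimal spectral estimator}

\subsubsection{The construction of spectral estimators}
We recall the estimator of \cite{WW}. Let $\lambda_j(\cdot)$ be the $j$th largest eigenvalue. Put $\ell=2$ if $a>b$ and $\ell=m$ if $a<b$. Let $u$ and $v$ be eigenvectors \emph{of length $\sqrt m$} for $\lambda_\ell(A_\sU)$ and $\lambda_1(G_\sU)$. Set
\[
\widehat\kappa=\log\frac{\lambda_1(A_\sU)+\lambda_\ell(A_\sU)}{\lambda_1(A_\sU)-\lambda_\ell(A_\sU)},\qquad
\widehat\gamma=\frac{2\lambda_1(G)}{N\lambda_1(G)+dN},
\]
\[
\widehat y_\GMM=\frac{\widehat\gamma}{\sqrt m}(G_{\sU\sL}y_\sL+G_\sU v),\qquad
\widehat y_\PCA=\frac{\widehat\kappa}{\sqrt m}(A_{\sU\sL}y_\sL+A_\sU u)+\widehat y_\GMM.
\]
The analysis in \cite{WW} takes $u$ and $v$ to have nonnegative inner product with $y_\sU$. These signs can be found from the data, by requiring
\begin{equation}\label{eq:sign}
\ip{A_\sU u}{A_{\sU\sL}y_\sL}\ge0,\qquad \ip{G_\sU v}{G_{\sU\sL}y_\sL}\ge0.
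\end{equation}
Our results hold under either convention. Where a formula is undefined, the output is arbitrary.

\subsubsection{The regime $q\gtrsim\log m$}

\begin{theorem}\label{thm:pca}
Let $q\gtrsim\log m$. There is a constant $C$ such that, for all large $m$ and all $i\in\sU$,
\begin{equation}\label{eq:node}
\P\big(y_i(\widehat y_\PCA)_i\le0\big)\le Cq^{-1/2}\exp\big(-(I-Cm^{-1/2})q\big).
\end{equation}
Consequently:
\begin{enumerate}[label=(\alph*)]
\item (Exact.) If $q\ge\log m$ and $I\ge1$, then $\sign(\widehat y_\PCA)=y_\sU$ with probability $1-O(m^{1-I}/\sqrt{\log m})$. This tends to one, and is at least $1-m^{1-I}$ for large $m$.
\item (Optimal.) For every value of $I$, $\ \limsup q^{-1}\log\E\psi_m(y_\sU,\sign(\widehat y_\PCA))\le-I$.
\end{enumerate}
\end{theorem}

\begin{remark}
The normalization $q\ge\log m$ in (a) is implicit in \cite{WW} and cannot be dropped. The model with $q=\eta\log m$ and rate $I$ is the model with $q=\log m$ and rate $\eta I$. By Theorems~\ref{thm:imp} and~\ref{thm:pca}, exact recovery is possible in it if and only if $\eta I\ge1$.
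\end{remark}

\subsubsection{The regime $1\ll q\ll\log m$}
For sparser graphs, \cite{WW} avoids the spectrum of $A$ and uses
\[
\widetilde\kappa=\log\frac{\one^\top A_\sL\one+y_\sL^\top A_\sL y_\sL}{\one^\top A_\sL\one-y_\sL^\top A_\sL y_\sL},\qquad
\widetilde y_\PCA=\frac{\widetilde\kappa}{\sqrt m}\big(A_{\sU\sL}y_\sL+A_\sU\sign(\widehat y_\GMM)\big)+\widehat y_\GMM.
\]

\begin{theorem}\label{thm:sparse}
For every sequence $q\to\infty$ allowed by Assumption~\ref{ass},
\[
\limsup q^{-1}\log\E\psi_m(y_\sU,\sign(\widetilde y_\PCA))\le-I.
\]
\end{theorem}

Theorems~\ref{thm:pca} and~\ref{thm:sparse} are proved in Appendix~\ref{app:upper}. The standard concentration estimates used in all the proofs are collected in Appendix~\ref{app:aux}.

\section{Discussion and conclusion}

The symmetry of the model explains why the lower bound is short. The graph and the features have the same optimal Chernoff parameter, $1/2$. Asking each of them to be uninformative or misleading therefore costs no more, in the exponent, than asking their combination to be misleading. In an asymmetric model the two parameters may differ, and this shortcut would lose sharpness.

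For the upper bound, operator norm estimates give relative accuracy $q^{-1/2}$. The exponent has order $q$ and is stationary, so errors of this size change it by $O(1)$. This is why the short proof reaches the critical point. We have not examined whether the bound $me^{-(2I+o(1))q}$ of Theorem~\ref{thm:lower} is attained above the threshold.

\begin{thebibliography}{99}

\bibitem{ABH} E.~Abbe, A.~S. Bandeira, and G.~Hall. Exact recovery in the stochastic block model. \emph{IEEE Transactions on Information Theory}, 62(1):471--487, 2016.

\bibitem{AFW} E.~Abbe, J.~Fan, and K.~Wang. An $\ell_p$ theory of PCA and spectral clustering. \emph{Annals of Statistics}, 50(4):2359--2385, 2022.

\bibitem{AFWZ} E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics}, 48(3):1452--1474, 2020.

\bibitem{ADJP} A.~R. Asadi, A.~Davoodi, R.~Javadi, and F.~Parvaresh. Exact recovery in the data block model. arXiv:2602.05852, 2026.

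\bibitem{BvH} A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability}, 44(4):2479--2506, 2016.

\bibitem{BTB} G.~Braun, H.~Tyagi, and C.~Biernacki. An iterative clustering algorithm for the contextual stochastic block model with optimality guarantees. In \emph{International Conference on Machine Learning}, 2022.

\bibitem{DSMM} Y.~Deshpande, S.~Sen, A.~Montanari, and E.~Mossel. Contextual stochastic block models. In \emph{Advances in Neural Information Processing Systems}, volume~31, 2018.

\bibitem{ESY} L.~Erd\H{o}s, B.~Schlein, and H.-T. Yau. Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices. \emph{Annals of Probability}, 37(3):815--852, 2009.

\bibitem{GJ} J.~Gaudio and N.~Joshi. Exact community recovery under side information: optimality of spectral algorithms. arXiv:2406.13075, 2024.

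\bibitem{MNS} E.~Mossel, J.~Neeman, and A.~Sly. Consistency thresholds for the planted bisection model. \emph{Electronic Journal of Probability}, 21, 2016.

\bibitem{Nd} M.~Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. \emph{Annals of Statistics}, 50(4):2096--2126, 2022.

\bibitem{Ve} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WW} H.-X. Wang and Z.~Wang. Optimal exact recovery in semi-supervised learning: a study of spectral methods and graph convolutional networks. arXiv:2412.13754, 2024.

\bibitem{ZZ16} A.~Y. Zhang and H.~H. Zhou. Minimax rates of community detection in stochastic block models. \emph{Annals of Statistics}, 44(5):2252--2280, 2016.

\bibitem{ZZ} A.~Y. Zhang and H.~H. Zhou. Leave-one-out singular subspace perturbation analysis for spectral clustering. arXiv:2205.14855, 2022.

\bibitem{ZB} Y.~Zhong and N.~Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM Journal on Optimization}, 28(2):989--1016, 2018.

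\bibitem{Zh} Z.~Zhou. Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531, 2026.

\end{thebibliography}

\appendix

\section*{Notation for the appendices}
Put
\[
\eps=q^{-1/2},\qquad \Delta=1+\frac q{\sqrt m}=o(q),\qquad \kappa=\log\frac ab,\qquad \gamma=\frac{2\theta^2}{N\theta^2+d},\qquad
\bar A=\frac{\alpha+\beta}2\one\one^\top+\frac{\alpha-\beta}2yy^\top.
\]
Since $\alpha\le1$, we have $q=O(m)$, that is, $m^{-1/2}=O(\eps)$. Assumption~\ref{ass} also gives
\begin{equation}\label{eq:scales}
\theta^{-1}=O(\eps),\qquad \sqrt{d/N}=O(\eps\theta^2),\qquad \gamma N\le2,\qquad \gamma N\theta^2=2cq,\qquad \gamma^2N(N\theta^2+d)=4cq.
\end{equation}
A bound holds \emph{with overwhelming probability} (w.o.p.) if, for every fixed $K$, its implied constants can be chosen so that it fails with probability at most $e^{-Kq}$ for all large $m$. Constants are deterministic and do not depend on $m$, $d$, $y$, $\mu$ or the node considered. We always take $m$ large.

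\section{Information-theoretic limits}\label{app:lower}

Both lower bounds follow from one lemma, proved in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:block}
Let $k=k_m\ge4$ be even, with $kq=o(m)$. Fix $\delta,K>0$ and an integer $r\ge1$, and put $p=e^{-(I+\delta)q}$. Every estimator satisfies
\[
\E\min\{1,k\psi_m\}\ge\frac r{r+2}\Big[(1-o(1))\,\P\big(\Bin(k/2,p)\ge r\big)^2-e^{-Kq}\Big].
\]
\end{lemma}

\subsection{Impossibility for exact recovery}
\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Take $0<3\delta<\min\{\eta,1-I\}$ and $k=2\lceil m^{I+2\delta}\rceil$. Then $kq=o(m)$ and $kp\to\infty$. Since $r$ is arbitrary, Lemma~\ref{lem:block} gives $\E\min\{1,k\psi_m\}\to1$. So $m\psi_m\ge m/(2k)\ge m^{1-I-\eta}$ with probability tending to one.
\end{proof}

\subsection{Information-theoretic lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\delta\in(0,1)$, $r=1$, $K=2I+3$ and $k=2\lceil\min\{m,e^{Iq}\}e^{-\delta q}\rceil+2$. Then $kq=o(m)$ and $kp\to0$, so $\P(\Bin(k/2,p)\ge1)\ge kp/4$. Also $e^{-Kq}=o(p^2)$. Lemma~\ref{lem:block} gives
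\[
\E\psi_m\gtrsim kp^2\ge\min\{m,e^{Iq}\}\,e^{-(2I+3\delta)q},
\]
and $\delta$ is arbitrary.
\end{proof}

\subsection{Deferred proof}\label{sec:deferred}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
Given $y$, and independently of everything else, choose a uniform set $T\subset\sU$ with $k/2$ nodes in each class. Each node of $\sU$ lies in $T$ with probability $k/m$. A union bound over the $m\psi_m$ misclassified nodes gives
\begin{equation}\label{eq:sample}
\P(\widehat y_T\ne\pm y_T)\le\E\min\{1,k\psi_m\}.
\end{equation}

\emph{Step 1: rivals force errors.} Reveal $T$ and all labels outside it. The remaining \emph{candidates} for $y$ are the balanced $\sigma$ that agree with $y$ off $T$. They are equally likely a priori, so the posterior is proportional to the likelihood $L(\sigma)$ of $(A,X)$. Call a candidate $\sigma'$ a \emph{rival} of $\sigma$ if $\sigma'_T\ne\pm\sigma_T$ and $L(\sigma')\ge L(\sigma)$.

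Let $\pi$ be the posterior mass of the set $F=\{\sigma:\sigma_T\ne\pm\widehat y_T\}$. At most two candidates lie outside $F$, and all their rivals lie in $F$. If such a candidate has $r$ rivals, its mass is at most $\pi/r$. Hence the candidates with at least $r$ rivals have total mass at most $(1+2/r)\pi$. Averaging gives
\begin{equation}\label{eq:rivals}
\P(\widehat y_T\ne\pm y_T)\ge\frac r{r+2}\,\P(y\text{ has at least $r$ rivals}).
\end{equation}

All balanced $\sigma$ have the same number of same-class pairs. So the likelihood of $A$ depends on $\sigma$ only through the number of edges between its classes. By rotation invariance, the likelihood of $X$ is proportional to
\[
\E_\mu e^{\theta\ip{X^\top\sigma}{\mu}}=\E_\mu\cosh\big(\theta\|X^\top\sigma\|\mu_1\big),
\]
which increases with $\|X^\top\sigma\|$. Since $k\ge4$, swapping two opposite labels in $T$ therefore produces a rival of $y$ whenever it preserves the number of edges between the classes and increases $\|X^\top\sigma\|$.

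\emph{Step 2: the features.} From now on condition on $(y,\mu,T)$. The vectors $\xi_i=y_ix_i$ are i.i.d.\ $\mathcal N(\theta\mu,\Id)$, so their sum $S=X^\top y$ is independent of the residuals $\xi_i-S/N$. Given $S$, the components of these residuals along $S$ are centered Gaussian with covariance $\Id-\one\one^\top/N$. With an auxiliary independent $\zeta_0\sim\mathcal N(0,1/N)$, the variables
\[
\zeta_i=\ip{\xi_i-S/N}{S/\|S\|}+\zeta_0,\qquad i\in[N],
\]
are thus i.i.d.\ standard normal. Swapping the labels of $i$ and $j$ replaces $S$ by $S'=S-2\xi_i-2\xi_j$, and
\begin{equation}\label{eq:swap}
\tfrac14\big(\|S'\|^2-\|S\|^2\big)=\|\xi_i+\xi_j\|^2-\frac2N\|S\|^2-\|S\|(\zeta_i+\zeta_j-2\zeta_0).
\end{equation}
By Lemma~\ref{lem:conc}(a), there is an event $\Omega$ of probability at least $1-e^{-Kq}$ on which $\zeta_0=O(1)$ and $\|XX^\top-\theta^2yy^\top-d\,\Id\|=o(N\theta^2)$. On $\Omega$, uniformly in $i\ne j$,
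\[
\|\xi_i+\xi_j\|^2=2d+o(N\theta^2),\qquad \frac{\|S\|^2}N=N\theta^2+d+o(N\theta^2),\qquad \|S\|=(1+o(1))\frac{N\theta^2}{\sqrt{cq}}.
\]
If also $\zeta_i,\zeta_j\le-\sqrt{(c+\delta)q}$, then \eqref{eq:swap} is at least $2N\theta^2(\sqrt{1+\delta/c}-1-o(1))>0$.

\emph{Step 3: counting.} Each class has $R=(N-k)/2$ nodes outside $T$. Put $h=\lfloor R\sqrt{\alpha\beta}\rfloor\asymp q$. Call $i\in T$ \emph{ambiguous} if it has exactly $h$ neighbors in each class outside $T$, and $\zeta_i\le-\sqrt{(c+\delta)q}$. By Stirling's formula and $q=o(m)$, the first condition has probability
\[
\binom Rh^2(\alpha\beta)^h\big((1-\alpha)(1-\beta)\big)^{R-h}=e^{2h-R(\alpha+\beta)+o(q)}=e^{-Jq+o(q)}.
\]
The second is independent of the first and has probability $e^{-(c+\delta)q/2+o(q)}$. So each node of $T$ is ambiguous with probability at least $p$, independently of the other nodes and of the edges inside $T$.

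With probability at least $\P(\Bin(k/2,p)\ge r)^2$, each class contains $r$ ambiguous nodes. Select the first $r$ in each. With conditional probability at least $1-2rk\max\{\alpha,\beta\}=1-o(1)$, none of them has a neighbor in $T$. Swapping two selected nodes of opposite classes then preserves the number of edges between the classes. On $\Omega$ it also increases $\|X^\top\sigma\|$, so $y$ has at least $r^2\ge r$ rivals. Now apply \eqref{eq:sample} and \eqref{eq:rivals}.
\end{proof}

\section{Performance of the spectral estimator}\label{app:upper}

Throughout this appendix we condition on $(y,\mu)$. The first lemma is deterministic.

\begin{lemma}[Deleting a node]\label{lem:delete}
Fix real numbers $\nu$ and $\bar\lambda\notin\{0,\nu\}$, and put $\bar M=(\nu\one\one^\top+\bar\lambda y_\sU y_\sU^\top)/m$. Let $M$ be symmetric with zero diagonal, and suppose $\|M-\bar M\|=O(\eps)$. Let $u$ be the eigenvector of $M$ whose eigenvalue $\lambda$ is nearest to $\bar\lambda$, with $\|u\|=\sqrt m$ and $\ip u{y_\sU}\ge0$. Define $u^{(i)}$ in the same way from the minor without row and column $i$, setting $u^{(i)}_i=0$. Then $\lambda=\bar\lambda+O(\eps)$, both $u$ and $u^{(i)}$ are within distance $O(\eps\sqrt m)$ of $y_\sU$, and
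\begin{equation}\label{eq:delete}
(Mu)_i=(1+O(\eps^2))\,(Mu^{(i)})_i,\qquad \|u-u^{(i)}\|\le2|u_i|.
\end{equation}
\end{lemma}

\begin{proof}
The column $h=Me_i$ has norm $O(\eps+m^{-1/2})=O(\eps)$. So $M'=M-he_i^\top-e_ih^\top$, which has $u^{(i)}$ as an eigenvector, is also within $O(\eps)$ of $\bar M$. By Weyl's inequality, each of $M$ and $M'$ has one eigenvalue $\bar\lambda+O(\eps)$, and all its other eigenvalues are within $O(\eps)$ of $\{0,\nu\}$.

We have $\|(\bar M-\lambda)u\|=O(\eps\sqrt m)$, and $\bar M-\lambda$ has a bounded inverse on $y_\sU^\perp$. Hence $\|u-y_\sU\|=O(\eps\sqrt m)$, and likewise for $u^{(i)}$. It follows that $\rho=\ip u{u^{(i)}}/m=1-O(\eps^2)$.

Write $u-u_ie_i=\rho u^{(i)}+r$, where $r$ is orthogonal to $u^{(i)}$ and $e_i$. The equation $Mu=\lambda u$ gives
\[
(M'-\lambda)(\rho u^{(i)}+r)=-u_ih.
\]
Since $M'-\lambda$ has a bounded inverse on $(u^{(i)})^\perp$, we get $\|r\|=O(\eps|u_i|)$. As $h_i=0$,
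\[
\lambda u_i=\ip hu=\rho\ip h{u^{(i)}}+O(\eps^2|u_i|),
\]
which is the first claim in \eqref{eq:delete}. For the second, $\|u-u^{(i)}\|^2=2m(1-\rho)\le2m(1-\rho^2)=2(u_i^2+\|r\|^2)\le4u_i^2$.
\end{proof}

By Lemma~\ref{lem:conc}(a), this lemma applies w.o.p.\ to $G_\sU/(m\theta^2)$ with $(\nu,\bar\lambda)=(0,1)$. If $q\gtrsim\log m$, then by Lemma~\ref{lem:conc}(d) it also applies to $A_\sU/q$ with $(\nu,\bar\lambda)=(\frac{a+b}2,\frac{a-b}2)$. Up to sign, the resulting eigenvectors are the $v$ and $u$ of the estimator. The same norm bounds show that $G_{\sU\sL}y_\sL/(m\theta^2)$ and $A_{\sU\sL}y_\sL/q$ are within $O(\eps\sqrt m)$ of $(n/m)\bar\lambda y_\sU$, for the respective $\bar\lambda$. So \eqref{eq:sign} selects the signs used in the lemma.

Write $v^{(i)}$ and $u^{(i)}$ for the vectors obtained from the minors, with ties broken by a fixed rule. They are defined for every outcome, and depend neither on $x_i$ nor on the edges at $i$.

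\begin{lemma}\label{lem:flat}
If $q\gtrsim\log m$, then w.o.p.\ $\|u^{(i)}\|_\infty=O(1)$ and $\ip\one{u^{(i)}}=O(m\Delta/q)$ for all $i\in\sU$.
\end{lemma}

\begin{proof}
Let $B_i=\max\{e,\|u^{(i)}\|_\infty\}$ and $t=(\log B_i)/B_i$. By convexity, $e^{tx}-1\le x$ on $[0,B_i]$. Therefore
\[
\E\Big[\exp\Big(t\sum_{j\in\sU}A_{ij}|u^{(i)}_j|\Big)\Bigm|u^{(i)}\Big]\le\exp\big(\max\{\alpha,\beta\}\|u^{(i)}\|_1\big)\le e^{\max\{a,b\}q}.
\]
By Markov's inequality and a union bound, w.o.p.\ $(A_\sU u^{(i)})_i=O(qB_i/\log B_i)$ for all $i$. Let $B=\|u\|_\infty\ge1$. The second part of \eqref{eq:delete} gives $B_i\le3B$ for all $i$. The first part, at an index with $|u_i|=B$, gives
\[
B=O(B_i/\log B_i)=O\big(B/\log(3B)\big),
\]
because $x/\log x$ increases on $[e,\infty)$. Thus $B=O(1)$, and every $B_i=O(1)$.

Next, write $A_\sU u=A_\sU y_\sU+\bar A_\sU(u-y_\sU)+(A_\sU-\bar A_\sU)(u-y_\sU)$ and sum the coordinates. Lemma~\ref{lem:conc}(c,d) gives
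\[
\lambda_\ell(A_\sU)\ip\one u=O(q\sqrt m)+\tfrac{a+b}2\,q\,\ip\one u+O(m).
\]
Since $\lambda_\ell(A_\sU)=(\frac{a-b}2+o(1))q$, we get $\ip\one u=O(\sqrt m+m/q)=O(m\Delta/q)$. Replacing $u$ by $u^{(i)}$ changes this sum by at most $2B\sqrt m$.
\end{proof}

Fix $i\in\sU$. For deterministic $f\in\R^N$ and $w\in\R^d$, define
\[
\Lambda_A(f)=\log\E e^{-\kappa y_i(Af)_i/2},\qquad
\Lambda_X(w)=\log\E e^{-y_i\ip{x_i}w/2}=\frac{\|w\|^2}8-\frac{\theta\ip\mu w}2.
\]
These are deterministic functions, which we shall evaluate at random points.

\begin{lemma}[Stability of the exponent]\label{lem:stable}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\|f-y\|=O(\eps\sqrt m)$, $\|f\|_\infty=O(1)$ and $\ip\one f=O(m\Delta/q)$, then $\Lambda_A(f)\le-Jq+O(\Delta)$.
\item Suppose the bounds of Lemma~\ref{lem:conc}(a,b) hold. For every $g$ with $\|g-y\|=O(\eps\sqrt m)$, the vector $w=\gamma X^\top g$ satisfies $\Lambda_X(w)=-cq/2+O(\Delta)$ and $\|w\|\asymp\sqrt q$.
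\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j\ne i$ we have $\E A_{ij}=\bar A_{ij}=\sqrt{\alpha\beta}\,e^{\kappa y_iy_j/2}$. Using $\log(1+x)\le x$,
\[
\Lambda_A(f)\le\sum_{j\ne i}\bar A_{ij}\big(e^{-\kappa y_if_j/2}-1\big)=\sqrt{\alpha\beta}\sum_{j=1}^Ne^{-\kappa y_i(f_j-y_j)/2}-\frac{N(\alpha+\beta)}2+O(1).
\]
By Taylor's formula, the last sum is $N+O(|\ip\one f|+\|f-y\|^2)=N+O(m\Delta/q)$. It remains to note that $N(\sqrt\alpha-\sqrt\beta)^2/2=Jq$.

(b) Write $w=w_0+w_1$, with $w_0=\gamma X^\top y$ and $w_1=\gamma X^\top(g-y)$. Then
\[
\Lambda_X(w)=\Lambda_X(w_0)+\frac\gamma4\ip{X(w_0-2\theta\mu)}{g-y}+\frac{\|w_1\|^2}8.
\]
The first term is $-cq/2+O(\Delta)$ by Lemma~\ref{lem:conc}(b). In the second term the signal cancels, because $\gamma(N\theta^2+d)=2\theta^2$. Indeed, with $E$ as in Lemma~\ref{lem:conc}(a),
\[
X(w_0-2\theta\mu)=\gamma Ey-2\theta Z\mu.
\]
By \eqref{eq:scales} this vector has norm $O(\eps\theta^2\sqrt N)$, so the second term is $O(\eps^2\gamma N\theta^2)=O(1)$. Finally, $\|X\|^2=O(N\theta^2+d)$, so $\|w_1\|^2=O(\eps^2\gamma^2N(N\theta^2+d))=O(1)$. This also gives $\|w\|=\|w_0\|+O(1)\asymp\sqrt q$.
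\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
Let $\Omega$ be the event on which the bounds of Lemmas~\ref{lem:flat} and~\ref{lem:conc} hold, with constants chosen so that $\P(\Omega^c)\le e^{-(I+1)q}$. Fix $i\in\sU$. For $s\in\R^4$ put
\[
f_s=(s_1y_\sL,\,s_2u^{(i)}),\qquad g_s=(s_3y_\sL,\,s_4v^{(i)}),\qquad w_s=\gamma X^\top g_s,
\]
\[
W_s=\kappa y_i(Af_s)_i+y_i\ip{x_i}{w_s}.
\]
Because $(g_s)_i=0$, the vector $w_s$ does not depend on $x_i$, and $\ip{x_i}{w_s}=\gamma(Gg_s)_i$.

\emph{Step 1: reduction to sixteen linear statistics.} On $\Omega$, Weyl's inequality gives $\widehat\kappa=(1+O(\eps))\kappa$ and $\widehat\gamma=(1+O(\eps))\gamma$. Together with \eqref{eq:delete}, this shows that
\[
\sqrt m\,y_i(\widehat y_\PCA)_i=W_s\quad\text{for some random }s\in[1-C_0\eps,1+C_0\eps]^4,
\]
where $C_0$ is a constant. Now $W_s$ is linear in $s$. If it is nonpositive somewhere in this cube, it is nonpositive at one of the sixteen vertices. So it suffices to bound $\P(\Omega,\,W_s\le0)$ for a deterministic vertex $s$.

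\emph{Step 2: a Chernoff bound.} Let $Y$ be a normal variable with variance $\sigma^2$ and density $\varphi$. Then $e^{-x/2}\varphi(x)/\E e^{-Y/2}$ is again a normal density with variance $\sigma^2$, so it is at most $1/(2\sigma)$. Integrating the resulting bound on $\varphi$ gives
\[
\P(Y\le t)\le\sigma^{-1}e^{t/2}\,\E e^{-Y/2}\qquad(t\in\R).
\]
Let $\mathcal D$ consist of all the data except $x_i$ and the edges at $i$. It determines $f_s$ and $w_s$. Given $\mathcal D$, the two terms of $W_s$ are independent, and the second is normal with variance $\|w_s\|^2$. Hence
\[
P:=\P(W_s\le0\mid\mathcal D)\le\|w_s\|^{-1}\exp\big(\Lambda_A(f_s)+\Lambda_X(w_s)\big).
\]
On $\Omega$, Lemmas~\ref{lem:delete} and~\ref{lem:flat} show that $f_s$ and $g_s$ satisfy the hypotheses of Lemma~\ref{lem:stable}. Thus $\Omega\subset\{P\le p_*\}$, where $p_*=q^{-1/2}e^{-Iq+C_1\Delta}$ for a constant $C_1$. The event $\{P\le p_*\}$ is determined by $\mathcal D$, so
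\[
\P(\Omega,\,W_s\le0)\le\P(P\le p_*,\,W_s\le0)=\E\big[P\,\one_{\{P\le p_*\}}\big]\le p_*.
\]
Altogether $\P(y_i(\widehat y_\PCA)_i\le0)\le16p_*+e^{-(I+1)q}$, which proves \eqref{eq:node}.

Averaging \eqref{eq:node} over $i$ gives (b). For (a), the right side of \eqref{eq:node} decreases in $q$, and at $q=\log m$ it is $O(m^{-I}/\sqrt{\log m})$. A union bound over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Now let $\Omega$ be the event of Lemma~\ref{lem:conc}(a--c), again with $\P(\Omega^c)\le e^{-(I+1)q}$. On $\Omega$, the vector $g=(y_\sL,v)$ satisfies $\|Gg/(N\theta^2)-y\|=O(\eps\sqrt m)$. So $f=(y_\sL,\sign(\widehat y_\GMM))$ differs from $y$ in $O(m/q)$ coordinates. Also $\widetilde\kappa=(1+O(\eps))\kappa$.

Step 1 above therefore applies to $\widetilde y_\PCA$, with $f_s=s_1f$ and the same $w_s$. Fix a vertex $s$. By Lemma~\ref{lem:stable}, for a suitable $C_1$ the event $\Omega$ is contained in both
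\[
F_A=\{\Lambda_A(f_s)\le-Jq+C_1\Delta\}\quad\text{and}\quad F_X=\{\Lambda_X(w_s)\le-cq/2+C_1\Delta\}.
\]
Here $f_s$ is determined by $X$, and $w_s$ by $(x_j)_{j\ne i}$. Integrating first over $A$ and then over $x_i$ gives
\[
\P(\Omega,\,W_s\le0)\le\E\big[\one_{F_A}\one_{F_X}e^{-W_s/2}\big]\le e^{-Iq+2C_1\Delta}.
\]
Sum over the vertices, add $\P(\Omega^c)$, and recall that $\Delta=o(q)$.
\end{proof}

\section{Auxiliary lemma and proof}\label{app:aux}

We use two published norm bounds. In both, $C$ is a universal constant and $t\ge0$ is arbitrary.
\begin{enumerate}[label=(N\arabic*)]
\item \cite[Theorem 4.6.1]{Ve}. Let $\Gamma$ be a $k\times l$ matrix of i.i.d.\ standard normal entries. With probability at least $1-2e^{-t^2}$, every unit vector $x\in\R^l$ satisfies $\big|\|\Gamma x\|-\sqrt k\big|\le C(\sqrt l+t)$.
\item \cite[Corollary 3.12 and Remark 3.13]{BvH}. Let $H$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in absolute value. If $\max_i\sum_j\E H_{ij}^2\le\sigma^2$, then $\P(\|H\|\ge C\sigma+t)\le Ne^{-t^2/C}$.
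\end{enumerate}

\begin{lemma}\label{lem:conc}
Conditionally on $(y,\mu)$, the following hold w.o.p.
\begin{enumerate}[label=(\alph*)]
\item $\|Z\mu\|=O(\sqrt N)$, and both $E=XX^\top-\theta^2yy^\top-d\,\Id$ and $G-\theta^2yy^\top$ have norm $O(\eps N\theta^2)$.
\item The vector $w_0=\gamma X^\top y$ satisfies $\theta\ip\mu{w_0}=2cq+O(\Delta)$ and $\|w_0\|^2=4cq+O(\Delta)$.
\item $\one^\top A_\sU y_\sU=O(q\sqrt m)$ and $\widetilde\kappa=\kappa+O(m^{-1/2})$.
\item If $q\gtrsim\log m$, then $\|A-\bar A\|=O(\sqrt q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (N1) and (N2), take $t$ to be a large multiple of $\sqrt q=O(\sqrt N)$.

(a) Applied to $Z\mu$ and to $Z^\top$, (N1) gives $\|Z\mu\|=O(\sqrt N)$ and $\|ZZ^\top-d\,\Id\|=O(N+\sqrt{Nd})$. Since
\[
E=\theta y(Z\mu)^\top+\theta(Z\mu)y^\top+ZZ^\top-d\,\Id,
\]
we get $\|E\|=O(N\theta+N+\sqrt{Nd})=O(\eps N\theta^2)$ by \eqref{eq:scales}. Removing the diagonal of a matrix at most doubles its norm, so $\|G-\theta^2yy^\top\|\le\theta^2+2\|E\|$.

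(b) We have $X^\top y=N\theta\mu+\sqrt Nz$, with $z$ standard normal in $\R^d$. As $\sqrt q=O(\theta)$, the normal tail and (N1) give $\ip\mu z=O(\theta)$ and
\[
\|z\|^2-d=O(\theta\sqrt d+\theta^2)=O\big((N\theta^2+d)/\sqrt N\big).
\]
So $\ip\mu{X^\top y}$ and $\|X^\top y\|^2$ equal $N\theta$ and $N(N\theta^2+d)$, up to factors $1+O(N^{-1/2})$. Now use \eqref{eq:scales}.

(c) By Bernstein's inequality, a binomial variable with mean of order $mq$ is w.o.p.\ within $O(q\sqrt m)$ of its mean. The quantity $\one^\top A_\sU y_\sU$ is twice the difference of two such variables with equal means, namely the edge counts inside the two classes of $\sU$. Likewise $e^{\widetilde\kappa}$ is the ratio of the numbers of same-class and opposite-class edges in $\sL$, whose means have ratio $(1-2/n)a/b$.

(d) Apply (N2) to $A-\E A$ with $\sigma^2=O(q)$, and note that $\bar A-\E A=\alpha\,\Id$.
\end{proof}

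\end{document}
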